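\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[a4paper,margin=25mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Random Incomplete Pairwise Comparison Matrices and Two Weighting Methods: Thresholds for Linear Order Preservation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider incomplete pairwise comparison matrices in which every known comparison agrees with a linear order of $n$ alternatives and has the same fixed intensity $b>1$. Csat\'o and R\'onyai showed by examples that the Logarithmic Least Squares Method and the Eigenvector Method may contradict a known comparison of such a matrix. We prove that both methods do so for almost all of these matrices as $n\to\infty$. If the comparisons are missing independently with probability $q$, then the probability that the weights are unique and contradict no comparison is $\exp(-n^4q^3/36)+o(1)$ for the first method and $\exp(-\kappa(b)n^3q^2)+o(1)$ for the second, uniformly in $q\in[0,1]$, with an explicit $\kappa(b)>0$. The number of contradicted comparisons is determined asymptotically when $nq\to\infty$ and the comparison graph is connected with probability bounded away from zero. Finally, for every $b$, the smallest number of missing comparisons in a counterexample is three for the first method and two for the second.

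\medskip
\noindent\textbf{JEL classification number}: C44

\noindent\textbf{AMS classification number}: 15B48, 05C80, 60F05, 90B50
\end{abstract}

\section{Introduction}

Many procedures of multi-attribute decision making, notably the AHP \cite{Saaty}, derive the weights of the alternatives from estimates of their ratios. Often only some of these estimates are available \cite{Harker}.

\begin{definition}
\emph{Incomplete pairwise comparison matrix}: An $n\times n$ array $\mathbf A=[a_{ij}]$ with unit diagonal, where each pair $\{i,j\}$ of distinct alternatives is either \emph{known}, with $a_{ij}=1/a_{ji}>0$, or \emph{missing}. The known pairs are the edges of the \emph{comparison graph} $G$.
\end{definition}

\begin{definition}
\emph{Logarithmic Least Squares Method} ($LLSM$) \cite{CW,Kw}: The weight vector $\mathbf w>0$ minimizes the sum of $[\log a_{ij}-\log(w_i/w_j)]^2$ over the known pairs.
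\end{definition}

\begin{definition}
\emph{Eigenvector Method} ($EM$) \cite{Saaty,SOD}: Let $\hat{\mathbf A}=[\hat a_{ij}]$ be the positive reciprocal completion of $\mathbf A$ with the smallest Perron eigenvalue $\lambda$. The weight vector $\mathbf w$ is the right Perron eigenvector of $\hat{\mathbf A}$.
\end{definition}

Both problems have a unique solution, up to the scaling of $\mathbf w$, if and only if $G$ is connected \cite[Theorems 2 and 4]{BFR}.

Csat\'o and R\'onyai \cite{CR} studied matrices that encode a directed acyclic graph, each arc being represented by the same number $b>1$. They asked for \emph{linear order preservation} ($LOP$): the head of an arc should not get a larger weight than its tail. Their main theorems state that $LLSM$ and $EM$ may violate $LOP$. For $LLSM$, they give an example with seven alternatives and a family with large violations. For $EM$, they give an example with eight alternatives and $b=3$, in which the ranking changes at $b=4$.

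Later work has concentrated on avoiding the phenomenon. Faramondi, Oliva and Boz\'oki \cite{FOB} add ordinal constraints to $LLSM$, while Csat\'o \cite{Cs} uses a lexicographically optimal completion. In the recent survey \cite[Section 4.1]{CB}, the failure of the two standard methods is still documented by the examples of \cite{CR}. As far as we know, it has remained open whether these examples are exceptional.

We show that they are typical. Fix $b>1$, start from a linear order of $n$ alternatives, and delete each comparison independently with probability $q$. Our main result (Theorem~\ref{Tmain}) is that, uniformly in $q\in[0,1]$,
\[
\Prob(G\text{ is connected and }LOP\text{ holds})=
\begin{cases}
\exp(-n^4q^3/36)+o(1)&\text{for }LLSM,\\
\exp(-\kappa(b)\,n^3q^2)+o(1)&\text{for }EM,
\end{cases}
\]
where $\kappa(b)>0$. Thus $LLSM$ breaks down when the order of $n^{2/3}$ comparisons are missing at random, and $EM$ already at the order of $n^{1/2}$. If $nq\to\infty$ and the probability of connectedness stays away from zero, we find the asymptotic number of violations (Theorem~\ref{Tcount}). The choice $q=1/2$ shows that both counterexamples of \cite{CR}, as well as the dependence of the $EM$ ranking on $b$, are reproduced by almost every directed acyclic graph compatible with a given order (Corollary~\ref{Call}).

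Random comparison graphs are common in statistical ranking. Fogel, d'Aspremont and Vojnovic \cite{FAV} give sufficient conditions for a seriation method to recover an order from a few corrupted or missing comparisons, and describe how such comparisons disturb the row sums of neighbouring alternatives. Chen, Gao and Zhang \cite{CGZ} study the number of inverted pairs under Gaussian and Bradley--Terry noise. The plan of our Theorem~\ref{Tcount}, to linearize the weights and count inversions by a normal approximation, comes from this literature. In our setting, however, the answers contain no noise, and the weights of $EM$ depend on an optimization over all missing entries.

Section~\ref{S2} describes the model. Sections~\ref{S3} and~\ref{S4} determine how many comparisons must be missing before $LLSM$ and $EM$ can fail, and develop the estimates needed later. Section~\ref{S5} deals with random matrices. Section~\ref{S6} lists some open problems.

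\section{Linear order preservation}\label{S2}

The vertices of a directed acyclic graph can be numbered so that every arc leads to a larger number. We use such a numbering throughout.

\begin{definition}
\emph{Ordered matrix}: An incomplete pairwise comparison matrix such that $a_{ij}=b$ for every known pair $i<j$.
\end{definition}

\begin{definition}
\emph{Violation}: Let $\mathbf w$ be the weight vector of an ordered matrix with a connected graph. A known pair $i<j$ is a \emph{violation} if $w_i<w_j$. The number of violations is $V$, and $LOP$ \emph{holds} if $V=0$.
\end{definition}

As in \cite{CR}, a tie is not a violation.

\begin{definition}
\emph{Random ordered matrix}: An ordered matrix in which the pairs are known with probability $p$ and missing with probability $q=1-p$, independently of each other.
\end{definition}

\begin{notation}
Let $X_{ij}=1$ if $\{i,j\}$ is known, and $X_{ij}=0$ if it is missing or $i=j$. Let $d_i=\sum_jX_{ij}$, and let $M_i$ be the set of those $k$ for which $\{i,k\}$ is missing. Put
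\[
\beta=\log b,\qquad y_i^*=-\frac{2\beta i}{n},\qquad r_{ij}=\sgn(j-i)-\frac{2(j-i)}{n}.
\]
\end{notation}

The vector $\mathbf y^*$ gives the logarithmic weights of both methods when nothing is missing. (For complete ordinal matrices under $EM$, see \cite{GLD}.) A known pair satisfies $\log a_{ij}-(y^*_i-y^*_j)=\beta r_{ij}$. Moreover,
\begin{equation}\label{circ}
r_{ij}=1-2k/n\qquad\text{if }j-i\equiv k \pmod n,\quad 1\le k\le n-1 .
\end{equation}
Hence $[r_{ij}]$ is antisymmetric and circulant. The off-diagonal entries of each row form the same equally spaced subset of $(-1,1)$, and their sum is zero.

All limits are taken as $n\to\infty$ with $b$ fixed, and implied constants may depend on $b$. The symbols $U,U_1,U_2,\dots$ denote independent uniform variables on $[-1,1]$. Norms without a subscript are Euclidean.

\section{Linear order preservation and the Logarithmic Least Squares Method}\label{S3}

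Write $\log w_i=y_i^*+z_i$ and
\begin{equation}\label{theta}
\theta_{ij}=\beta r_{ij}+z_j-z_i .
\end{equation}
The normal equations of $LLSM$ are $\sum_jX_{ij}\theta_{ij}=0$. Since the rows of $[r_{ij}]$ sum to zero, they are equivalent to
\begin{equation}\label{normal}
nz_i-\sum_jz_j=-\sum_{k\in M_i}\theta_{ik}\qquad(1\le i\le n).
\end{equation}

\begin{theorem}\label{TLLSM}
$LLSM$ satisfies $LOP$ for every ordered matrix with a connected graph and at most two missing pairs. For every $n\ge11$, it violates $LOP$ for an ordered matrix with three missing pairs.
\end{theorem}

\begin{proof}
Scale $\mathbf w$ so that $\sum_jz_j=0$, and put $x_i=z_i/\beta$. Then $nx_i=-\sum_{k\in M_i}(r_{ik}+x_k-x_i)$, so $x_i=0$ if $M_i$ is empty. For the first statement, it suffices to show that $|x_i-x_j|\le2/n$ for all known pairs.

Suppose that the missing pairs are disjoint. For each such pair $\{i,k\}$, we get $x_k=-x_i=r_{ik}/(n-2)$. By \eqref{circ}, all coordinates of $\mathbf x$ have absolute value at most $1/n$.

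Suppose that the missing pairs are $\{i,k\}$ and $\{i,l\}$. Then $n\ge4$, and
\[
x_i=-(x_k+x_l),\qquad x_k+x_l=\frac{r_{ik}+r_{il}}{n-3},\qquad x_k-x_l=\frac{r_{ik}-r_{il}}{n-1}.
\]
As $r_{ik}\ne r_{il}$, \eqref{circ} gives $|r_{ik}+r_{il}|\le2-6/n$ and $|r_{ik}-r_{il}|\le2-4/n$. Therefore $|x_i|$, $|x_k|$, $|x_l|$ and $|x_k-x_l|$ are at most $2/n$. This covers all known pairs.

Finally, let $\{1,3\}$, $\{1,4\}$ and $\{1,5\}$ be missing. Then $x_2=0$, $x_1=-(x_3+x_4+x_5)$, and $(n-1)x_k=r_{1k}-x_1$ for $k=3,4,5$. It follows that $x_1=-(3-18/n)/(n-4)$, whence
\[
\log\frac{w_1}{w_2}=\beta\,\frac{10-n}{n(n-4)}<0\qquad\text{for }n\ge11.\qedhere
\]
\end{proof}

\section{Linear order preservation and the Eigenvector Method}\label{S4}

We first eliminate the missing entries from the equations of $EM$. The starting point is the standard formula for the derivative of a simple eigenvalue.

\begin{lemma}\label{Leq}
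Let $G$ be connected. There are vectors $\mathbf z$ and $\mathbf s>0$ such that the weights of $EM$ satisfy $\log w_i=y_i^*+z_i+\log s_i$ and, with $\theta_{ij}$ given by \eqref{theta},
\begin{equation}\label{EMeq}
\sum_jX_{ij}s_j\sinh\theta_{ij}=0,\qquad
\lambda s_i=\sum_js_j+\sum_jX_{ij}s_j(\cosh\theta_{ij}-1).
\end{equation}
Furthermore, $\hat a_{ik}w_k/w_i=s_k/s_i$ for every missing pair, and $s_i^2=u_iw_i$ for a left Perron eigenvector $\mathbf u$ of $\hat{\mathbf A}$.
\end{lemma}

\begin{proof}
For a missing pair, the derivative of $\lambda$ with respect to $\log\hat a_{ik}$ is a positive multiple of $u_i\hat a_{ik}w_k-u_k\hat a_{ki}w_i$. It vanishes at the optimal completion. Put $s_i=\sqrt{u_iw_i}$, $v_i=\sqrt{w_i/u_i}$ and $z_i=\log v_i-y_i^*$. Then $w_i=s_iv_i$, and $\hat a_{ik}=v_i/v_k$ for missing pairs.

The matrix $[\hat a_{ij}v_j/v_i]$ has entries $e^{\theta_{ij}}$ at the known pairs and $1$ elsewhere. The vector $\mathbf s$ is both a right and a left eigenvector of it for the eigenvalue $\lambda$. Subtracting and adding these two systems of equations gives \eqref{EMeq}.
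\end{proof}

From now on, the two methods can be treated together.

\begin{notation}
For $EM$, let $\Phi(x)=\cosh x-1$. For $LLSM$, let $\Phi(x)=x^2/2$ and $s_i=1$. In both cases,
\begin{equation}\label{stat}
\log w_i=y_i^*+z_i+\log s_i,\qquad\sum_jX_{ij}s_j\Phi'(\theta_{ij})=0.
\end{equation}
By scaling $\mathbf w$ and $\mathbf u$, we arrange that $\sum_id_iz_i=0$ and $\sum_is_i=n$. Put $\delta_i=s_i-1$ and
\begin{gather*}
g_i=\sum_jX_{ij}\Phi'(\beta r_{ij}),\qquad \rho_i=\sum_jX_{ij}\Phi(\beta r_{ij}),\qquad \bar\rho=\frac1n\sum_i\rho_i,\qquad h_i=\rho_i-\bar\rho,\\
\mathcal E=\sum_{i<j}X_{ij}\Phi(z_j-z_i),\qquad\Gamma=\sum_i\frac{g_i^2}{d_i}+\frac{\|\mathbf h\|^2}{n}.
\end{gather*}
\end{notation}

For $EM$, \eqref{EMeq} implies $\lambda s_i\ge n$ for all $i$, and so $\lambda\ge n$. For $|x|\le\beta$ and all real $v$, we have $\Phi(v)\ge v^2/2$ and
\begin{equation}\label{taylor}
\begin{gathered}
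\Phi(v)/b\le\Phi(x+v)-\Phi(x)-\Phi'(x)v\le b\Phi(v),\\
|\Phi'(x+v)-\Phi'(x)-\Phi''(x)v|\le b\Phi(v).
\end{gathered}
\end{equation}
This is clear for $LLSM$. For $EM$, the two remainders are $\frac12e^x(e^v-1-v)\pm\frac12e^{-x}(e^{-v}-1+v)$, and both brackets are nonnegative.

\begin{lemma}\label{Lstab}
Let $G$ be connected, and suppose that
\begin{equation}\label{poinc}
\sum_id_ix_i^2\le2\sum_{i<j}X_{ij}(x_i-x_j)^2\qquad\text{whenever }\sum_id_ix_i=0.
\end{equation}
If $\max_ih_i\le n/2$ and $\Gamma\le n^2/(32b)$, then, for both methods,
\[
\mathcal E+\sum_id_iz_i^2+n\|\boldsymbol\delta\|^2=O(\Gamma).
\]
For $EM$, we also have $|\lambda-n-\bar\rho|\le4b\Gamma/n$.
\end{lemma}

\begin{proof}
Let $H(\mathbf x)=\sum_{i,j}X_{ij}\Phi(\beta r_{ij}+x_j-x_i)$, so that $H(\mathbf 0)=n\bar\rho$. By \eqref{poinc}, $\sum_id_iz_i^2\le4\mathcal E$. The Cauchy--Schwarz inequality then gives $2\,\mathbf g^\top\mathbf z\le4\sqrt{\mathcal E\sum_i g_i^2/d_i}$. Using \eqref{taylor},
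\begin{equation}\label{lower}
H(\mathbf z)-H(\mathbf 0)\ge\frac{2\mathcal E}b-2\,\mathbf g^\top\mathbf z\ge\frac{\mathcal E}b-4b\sum_i\frac{g_i^2}{d_i}.
\end{equation}
For $LLSM$, the left-hand side is nonpositive and $\boldsymbol\delta=\mathbf 0$, which completes the proof.

Consider $EM$. By \eqref{EMeq}, $\mathbf s$ is the Perron eigenvector of the symmetric matrix $[1+X_{ij}\Phi(\theta_{ij})]$. The Rayleigh quotient of the all-ones vector shows that $\lambda\ge n+H(\mathbf z)/n$. On the other hand, the convex function $\mathbf x\mapsto\sum_{i,j}X_{ij}s_is_j\Phi(\beta r_{ij}+x_j-x_i)$ is stationary at $\mathbf z$ by \eqref{stat}. Comparing its values at $\mathbf z$ and $\mathbf 0$, and using $2s_is_j\le s_i^2+s_j^2$, we obtain
\[
\lambda\|\mathbf s\|^2\le n^2+\sum_{i,j}X_{ij}s_is_j\Phi(\beta r_{ij})\le n^2+\sum_i\rho_is_i^2 .
\]
Since $\|\mathbf s\|^2=n+\|\boldsymbol\delta\|^2$ and $\sum_ih_i=0$, these bounds yield
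\begin{equation}\label{upper}
\frac{H(\mathbf z)-H(\mathbf 0)}n\le\lambda-n-\bar\rho
\le\frac{-n\|\boldsymbol\delta\|^2+2\,\mathbf h^\top\boldsymbol\delta+\sum_ih_i\delta_i^2}{\|\mathbf s\|^2}
\le\frac{-n\|\boldsymbol\delta\|^2/4+4\|\mathbf h\|^2/n}{\|\mathbf s\|^2}.
\end{equation}
The estimate of $\lambda$ follows from \eqref{lower} and \eqref{upper}. So does
\[
\frac{\mathcal E}b+\frac{n^2\|\boldsymbol\delta\|^2}{4(n+\|\boldsymbol\delta\|^2)}\le4b\Gamma .
\]
The assumption on $\Gamma$ now forces $\|\boldsymbol\delta\|^2\le n$. Hence $\mathcal E/b+n\|\boldsymbol\delta\|^2/8\le4b\Gamma$.
\end{proof}

The next lemma describes the ranking when the matrix is almost complete.

\begin{notation}
Let $\varepsilon_n=n^{-1/4}$ and $F_i=\sum_{k\in M_i}f(r_{ik})$, where
\[
\begin{array}{llll}
f(x)=x,&\gamma=2,&\Lambda=n/\beta&\text{for }LLSM,\\
f(x)=b^x-1,\quad&\gamma=b-1/b,\quad&\Lambda=\lambda&\text{for }EM.
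\end{array}
\]
\end{notation}

\begin{lemma}\label{Lloc}
There is an $n_0(b)$ such that the following holds for both methods. If $n\ge n_0(b)$ and $|M_i|\le\log n$ for all $i$, then $G$ is connected and
\[
\Bigl|\Lambda\log\frac{w_i}{w_j}-(j-i)\gamma+F_i-F_j\Bigr|\le(j-i)\varepsilon_n\qquad\text{for all }i<j.
\]
\end{lemma}

\begin{proof}
Let $\bar x$ be the mean of $\mathbf x$. Subtracting the missing pairs from the complete graph gives
\[
\sum_{i<j}X_{ij}(x_i-x_j)^2\ge(n-2\log n)\sum_i(x_i-\bar x)^2 .
\]
For large $n$, this implies connectedness and \eqref{poinc}. By \eqref{circ}, $g_i$ and $h_i$ are $O(\log n)$, so $\Gamma=O(\log^2n)$. Lemma~\ref{Lstab} shows that all $z_i$ and $\delta_i$ are $O(\eta)$, where $\eta=n^{-1/2}\log n$. It suffices to prove
\begin{equation}\label{adj}
\Lambda\log(w_i/w_{i+1})=\gamma-F_i+F_{i+1}+O(\eta\log n),
\end{equation}
because these relations can be summed from $i$ to $j-1$. For $LLSM$, \eqref{adj} is the difference of two consecutive equations in \eqref{normal}.

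For $EM$, let $\mathbf T=[b^{\sgn(j-i)}]$. Then
\[
\lambda w_i=(\mathbf{Tw})_i-\sum_{k\in M_i}(t_{ik}-\hat a_{ik})w_k,\qquad
(\mathbf{Tw})_i-(\mathbf{Tw})_{i+1}=(1-1/b)w_i+(b-1)w_{i+1}.
\]
By Lemma~\ref{Leq}, $(t_{ik}-\hat a_{ik})w_k/w_i=(e^{\theta_{ik}}-1)s_k/s_i=f(r_{ik})+O(\eta)$ for $k\in M_i$. Also $w_{i+1}/w_i=1+O(\eta)$. Therefore $\lambda(1-w_{i+1}/w_i)$ equals the right-hand side of \eqref{adj}, which is $O(\log n)$. As $\lambda\ge n$, replacing $1-w_{i+1}/w_i$ by $\log(w_i/w_{i+1})$ causes a further error of only $O(n^{-1}\log^2n)$.
\end{proof}

\begin{theorem}\label{TEM}
Let $b>1$ be arbitrary. $EM$ satisfies $LOP$ for every ordered matrix with a connected graph and at most one missing pair. For all $n$ that are sufficiently large in terms of $b$, it violates $LOP$ for an ordered matrix with two missing pairs.
\end{theorem}

\begin{proof}
Let $\{1,3\}$ and $\{1,4\}$ be missing. Then $F_1\to2(b-1)$ and $F_2=0$. By Lemma~\ref{Lloc},
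\[
\lambda\log(w_1/w_2)\to2-b-1/b<0,
\]
which proves the second statement.

If $i<j$ and neither belongs to a missing pair, then row $i$ of $\hat{\mathbf A}$ dominates row $j$, so $w_i\ge w_j$. It remains to consider one missing pair $k<l$, where $n\ge3$, and to compare $k$ and $l$ with the other alternatives.

The matrix $\mathbf B=[\hat a_{ij}e^{y_j^*-y_i^*}]$ has entries $b^{r_{ij}}$, except at $(k,l)$ and $(l,k)$. The reflection $\pi(i)\equiv k+l-i\pmod n$ exchanges $k$ and $l$. By \eqref{circ}, it satisfies $B_{\pi(j)\pi(i)}=B_{ij}$ for all $i,j$. Hence it maps a right Perron eigenvector of $\mathbf B$ to a left one. The products $u_iw_i$ are unchanged by a diagonal similarity, so $s_k=s_l$. Lemma~\ref{Leq} gives $\hat a_{kl}=w_k/w_l$.

Let $P$, $Q$ and $R$ be the total weight of the alternatives before $k$, strictly between $k$ and $l$, and after $l$, respectively. Rows $k$ and $l$ of the eigenvector equation read
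\[
(\lambda-2)w_k=P/b+bQ+bR,\qquad(\lambda-2)w_l=P/b+Q/b+bR .
\]
Since $\lambda\ge3$, we get $w_l\le w_k\le b^2w_l$. Put $c=\lambda-2+b+1/b$, and note that $\lambda<c<\lambda+b-1$. Row $m$ gives
\begin{align*}
m<k:&&\lambda w_m&\ge(\lambda-2)w_k+bw_k+bw_l\ge cw_k,\\
k<m<l:&&\lambda w_m&\ge(\lambda-2)w_l+w_k/b+bw_l\ge cw_l,\\
k<m<l:&&(\lambda+b-1)w_m&\le(\lambda-2)w_k+w_k/b+bw_l\le cw_k,\\
m>l:&&(\lambda+b-1)w_m&\le(\lambda-2)w_l+w_k/b+w_l/b\le cw_l .
\end{align*}
Thus $w_m$ is on the correct side of both $w_k$ and $w_l$ in every case.
\end{proof}

\section{Linear order preservation for random matrices}\label{S5}

The comparison graph of a random ordered matrix is the binomial random graph. Besides standard concentration inequalities and the central limit theorem, we use three published results.

\begin{itemize}
\item[(R1)] If $np\le\frac23\log n$, then $G$ is disconnected with probability tending to one \cite[Chapter 7]{Bol}.
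\item[(R2)] If $np\ge\frac23\log n$, then, with probability tending to one, all nonzero eigenvalues of the normalized Laplacian of the giant component of $G$ are $1+O((np)^{-1/2})$ \cite[Theorem 1.1]{HKP}. In particular, the probability that $G$ is connected but \eqref{poinc} fails tends to zero.
\item[(R3)] Let $Y=\sum_\alpha I_\alpha$ be a finite sum of indicators. Suppose that each $I_\alpha$ is independent of the family $\{I_{\alpha'}:\alpha'\notin N_\alpha\}$, where $\alpha\in N_\alpha$. Then the total variation distance between $Y$ and a Poisson variable with mean $\E Y$ is at most $2(b_1+b_2)$, where $b_1=\sum_\alpha\sum_{\alpha'\in N_\alpha}\E I_\alpha\E I_{\alpha'}$ and $b_2=\sum_\alpha\sum_{\alpha'\in N_\alpha\setminus\{\alpha\}}\E I_\alpha I_{\alpha'}$ \cite[Theorem 1]{AGG}.
\end{itemize}

\subsection{The number of violations}

\begin{notation}
For $LLSM$, let $\mu=1$ and $\psi(x)=\beta x$. For $EM$, let
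\[
\mu=\frac{\sinh\beta}\beta,\qquad\psi(x)=\frac{\sinh\beta x}{\mu}+\frac{p(\cosh\beta x-1)}{q+p\mu}.
\]
Define $\nu>0$ by $\nu^2=\E\psi(U)^2/\beta^2$.
\end{notation}

In both cases, $\mu=\E\Phi''(\beta U)$. We have $\nu^2=1/3$ for $LLSM$, while for $EM$
\begin{equation}\label{nu}
\nu^2=\frac{\mu\cosh\beta-1}{2\beta^2\mu^2}+\frac{p^2(\mu\cosh\beta+3-4\mu)}{2\beta^2(q+p\mu)^2}.
\end{equation}
For fixed $b$, the value of $\nu$ lies between two positive constants.

\begin{theorem}\label{Tcount}
Fix $b>1$ and one of the two methods. Consider random ordered matrices such that $nq\to\infty$ and $\Prob(G\text{ is connected})$ is bounded away from zero. Then, conditionally on $G$ being connected,
\[
\frac{V}{\nu\sqrt{pq\,n^3}}\longrightarrow\frac1{2\sqrt\pi}\qquad\text{in probability.}
\]
\end{theorem}

\begin{proof}
We may assume that $p$ converges, since it is enough to find a suitable subsequence in every subsequence. Put
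\[
d=np,\qquad\tau=\sqrt{q/d},\qquad\sigma=nd\tau=\sqrt{pq\,n^3}.
\]
By (R1), $d\ge\frac23\log n$ for large $n$. Hence $\tau\to0$, $n\tau\to\infty$, and $d\tau=\sqrt{npq}\to\infty$. In particular, $n=o(\sigma)$.

Moments will be computed without conditioning. The resulting $O_P$ and $o_P$ estimates remain true conditionally on connectedness, because this event has probability bounded away from zero. Statements about the weights are understood conditionally.

\medskip\noindent\emph{Step 1: A first bound.}
Given $d_i$, the variable $g_i$ is the sum of a sample of size $d_i$, drawn without replacement from $n-1$ bounded numbers with sum zero. Thus $\E(g_i^2\mid d_i)=O(d_i|M_i|/n)$, and $\E(g_i^2/d_i;\,d_i\ge1)=O(q)$. The variables $\rho_i$ have a common mean and variance $O(npq)$, so $\E\|\mathbf h\|^2=O(n^2pq)$. Therefore $\Gamma=O_P(nq)$. Hoeffding's inequality gives $\max_i|h_i|=o_P(n)$. By (R2) and Lemma~\ref{Lstab},
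\begin{equation}\label{apriori}
\mathcal E+\sum_id_iz_i^2+n\|\boldsymbol\delta\|^2=O_P(nq).
\end{equation}
It follows that $\sum_id_i\delta_i^2=O_P(nq)$ and $\max_is_i=O_P(1)$. For $EM$, the same lemma gives $\lambda=n(q+p\mu+o_P(1))$.

\medskip\noindent\emph{Step 2: Negligible vectors.}
Call a random vector \emph{negligible} if it can be written as $\boldsymbol\omega+\mathbf e$ with
\begin{equation}\label{negl}
\max_i|\omega_{i+1}-\omega_i|=o_P(1/n),\qquad\|\mathbf e\|_1=o_P(n\tau).
\end{equation}
Write $\mathbf x\approx\mathbf x'$ if $\mathbf x-\mathbf x'$ is negligible. Constant vectors are negligible. So are vectors of $\ell_1$ norm $O_P(nq/d)=O_P(n\tau^2)$.

Let $\varphi$ be a fixed Lipschitz function on $[-1,1]$. Let $\mathbf x$ be a random vector, depending on $G$ in any way, with $\sum_jd_jx_j^2=O_P(nq)$. We claim that
\begin{equation}\label{smooth}
\Bigl(\frac1d\sum_jX_{ij}\varphi(r_{ij})x_j\Bigr)_{i=1}^n\approx\mathbf 0 .
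\end{equation}
Put $L=d^{1/4}\tau$, so that $L\to0$. The coordinates with $|x_j|>L$ contribute a vector of $\ell_1$ norm
\[
O\Bigl(\frac1{dL}\sum_jd_jx_j^2\Bigr)=O_P(n\tau d^{-1/4}).
\]
Hence we may assume that $\|\mathbf x\|_\infty\le L$.

Let $\mathbf N$ have off-diagonal entries $(X_{ij}-p)\varphi(r_{ij})$ and zero diagonal. For fixed sign vectors $\mathbf v$ and $\mathbf v'$, the variable $\mathbf v^\top\mathbf N\mathbf v'$ is a sum of bounded, centred, independent terms with total variance $O(nd)$. By Bernstein's inequality, it exceeds $Cn\sqrt d$ with probability at most $e^{-2n}$ if the constant $C$ is large. A union bound over the $4^n$ choices shows that, with probability tending to one, $\|\mathbf{Nx}\|_1\le Cn\sqrt d\,\|\mathbf x\|_\infty$ holds simultaneously for all $\mathbf x$. Thus $\|\mathbf{Nx}\|_1/d=O_P(n\tau d^{-1/4})$.

What remains is the vector with coordinates $n^{-1}\sum_{j\ne i}\varphi(r_{ij})x_j$. Its consecutive coordinates differ by $O(L/n)$, since $r_{i+1,j}-r_{ij}=2/n$ for $j\notin\{i,i+1\}$. This proves \eqref{smooth}.

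\medskip\noindent\emph{Step 3: Linearization.}
We show that
\begin{equation}\label{lin}
\log\mathbf w-\mathbf y^*\approx\boldsymbol\xi,\qquad\text{where }\xi_i=\frac1d\sum_{j\ne i}(X_{ij}-p)\psi(r_{ij}).
\end{equation}
Let $D_i=\sum_jX_{ij}\Phi''(\beta r_{ij})$. Expanding \eqref{stat} by \eqref{taylor} gives
\[
D_iz_i=g_i+\sum_jX_{ij}\Phi'(\beta r_{ij})\delta_j+\sum_jX_{ij}\Phi''(\beta r_{ij})z_j+R_i .
\]
Here $|R_i|$ is at most a constant times $\sum_jX_{ij}\bigl[(1+s_j)\Phi(z_j-z_i)+\delta_j^2\bigr]$. Thus $\|\mathbf R\|_1=O_P(nq)$ by \eqref{apriori}. It follows from \eqref{smooth} that $(D_iz_i/d)_i\approx\mathbf g/d$.

Next we replace $D_i$ by $d\mu$. We have $\E(D_i-d\mu)^2=O(d)$. By the Cauchy--Schwarz inequality and \eqref{apriori},
\[
\sum_{i:\,d_i\ge d/2}|z_i|\,|D_i-d\mu|=O_P\bigl(\sqrt{nq/d}\,\sqrt{nd}\,\bigr)=o_P(nd\tau).
\]
Chernoff's bound shows that the set $J=\{i:d_i<d/2\}$ has size $o_P(n/d)$. On this set, $|D_i-d\mu|=O(d)$. Since $d_i\ge1$,
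\[
\sum_{i\in J}|z_i|\le|J|^{1/2}\Bigl(\sum_id_iz_i^2\Bigr)^{1/2}=o_P(n\tau).
\]
Consequently, $\mathbf z\approx\mathbf g/(d\mu)$. As $\Phi'$ is odd, $g_i=\sum_{j\ne i}(X_{ij}-p)\Phi'(\beta r_{ij})$. This proves \eqref{lin} for $LLSM$.

For $EM$, expand the second equation in \eqref{EMeq} in the same way:
\[
\lambda s_i=n+\rho_i+\sum_jX_{ij}\Phi(\beta r_{ij})\delta_j+\sum_jX_{ij}\Phi'(\beta r_{ij})z_j-g_iz_i+R'_i,
\]
where $\|\mathbf R'\|_1=O_P(nq)$. Also $\sum_i|g_iz_i|\le(\Gamma\sum_id_iz_i^2)^{1/2}=O_P(nq)$. Divide by $\lambda\ge d$ and apply \eqref{smooth}. Since $\|\boldsymbol\rho-\E\boldsymbol\rho\|_1=O_P(nd\tau)$, we obtain
\[
\boldsymbol\delta\approx\frac{\boldsymbol\rho-\E\boldsymbol\rho}{\lambda}\approx\frac{\boldsymbol\rho-\E\boldsymbol\rho}{n(q+p\mu)} .
\]
The numbers $s_i\ge n/\lambda$ are bounded below by a positive constant with probability tending to one. Hence $\|\log\mathbf s-\boldsymbol\delta\|_1=O_P(\|\boldsymbol\delta\|^2)=o_P(n\tau)$. Adding the expressions for $\mathbf z$ and $\log\mathbf s$ proves \eqref{lin}.

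\medskip\noindent\emph{Step 4: Counting for the linear term.}
Fix $K>0$, and call a pair $i<j$ \emph{near} if $j-i\le Kn\tau$. For a fixed real $x$, let $N(x)$ be the number of known near pairs with $\xi_j-\xi_i>2\beta(j-i)/n+x\tau$. We claim that
\begin{equation}\label{Nx}
\frac{N(x)}\sigma=I_K(x)+o_P(1),\qquad I_K(x)=\int_0^K\Prob\bigl(\sqrt2\,\beta\nu Z>2\beta v+x\bigr)\,dv,
\end{equation}
where $Z$ is standard normal.

Take at most four distinct indices. From the corresponding sums $\xi_i$, delete the terms that belong to pairs of these indices. Each sum changes by $O(1/d)=o(\tau)$. The modified sums are independent of each other and of the deleted variables $X_{ij}$. They have variance $(1+o(1))\beta^2\nu^2\tau^2$ and summands of size $o(\tau)$. So they are asymptotically normal, uniformly in the indices.

Therefore a near pair is counted with probability
\[
p\Bigl[\Prob\Bigl(\sqrt2\,\beta\nu Z>\frac{2\beta(j-i)}{n\tau}+x\Bigr)+o(1)\Bigr],
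\]
and the indicators of two disjoint near pairs have covariance $o(p^2)$, both uniformly. Summation gives $\E N(x)=\sigma(I_K(x)+o(1))$. There are $O(n^2\tau)$ near pairs, and $O(n^3\tau^2)$ couples of them share exactly one index. Hence $\operatorname{Var}N(x)=o(\sigma^2)+O(\sigma^2/n)+O(\sigma)$, and \eqref{Nx} follows.

\medskip\noindent\emph{Step 5: Removing the error terms.}
Write $\log\mathbf w-\mathbf y^*=\boldsymbol\xi+\boldsymbol\omega+\mathbf e$ with \eqref{negl}, and put $\boldsymbol\zeta=\boldsymbol\xi+\mathbf e$. A known pair $i<j$ is a violation exactly if
\begin{equation}\label{viol}
\zeta_j-\zeta_i+\omega_j-\omega_i>2\beta(j-i)/n .
\end{equation}
Let $d_i(k)$ be the number of neighbours $j$ of $i$ with $|j-i|\le k$. Put $Q_i=\max_{k\ge0}(d_i(k)-4pk)$. Along the integers $k$, the sequence $\exp(d_i(k)-4pk)$ is a supermartingale, because $(1+p(e-1))^2\le e^{4p}$. The maximal inequality gives $\Prob(Q_i\ge x)\le e^{-x}$. Thus
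\begin{equation}\label{window}
d_i(k)\le4pk+Q_i\quad\text{for all real }k\ge0,\qquad\sum_iQ_i=O_P(n)=o_P(\sigma).
\end{equation}

Fix $\varepsilon>0$. Only $o_P(n)$ indices have $|e_i|>\varepsilon\tau$. By \eqref{window}, they meet $o_P(\sigma)$ known near pairs. Moreover, $\omega_j-\omega_i=o_P(\tau)$ uniformly over near pairs. So the number of near violations lies between $N(3\varepsilon)-o_P(\sigma)$ and $N(-3\varepsilon)+o_P(\sigma)$. Letting $\varepsilon\to0$ in \eqref{Nx}, this number is $\sigma(I_K(0)+o_P(1))$.

It remains to bound the other violations. With probability tending to one, $|\omega_j-\omega_i|\le\beta(j-i)/n$ for all $i<j$. By \eqref{viol}, each violation that is not near then has an endpoint $k$ with
\[
|\zeta_k|>\frac{\beta(j-i)}{2n}>L_K:=\frac{\beta K\tau}2 .
\]
If $|\zeta_k|>L_K$, then $|\zeta_k|\le2|e_k|+4\xi_k^2/L_K$. By \eqref{window}, the number of these violations is at most
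\[
\sum_{k:\,|\zeta_k|>L_K}\Bigl(\frac{8d}\beta|\zeta_k|+Q_k\Bigr)\le\frac{32d}{\beta L_K}\sum_k\xi_k^2+o_P(\sigma).
\]
The first term on the right has expectation $O(\sigma/K)$, since $\E\xi_k^2=O(\tau^2)$. Finally, let $K\to\infty$ and note that
\[
I_\infty(0)=\frac{\nu}{\sqrt2}\,\E\max(Z,0)=\frac\nu{2\sqrt\pi}.\qedhere
\]
\end{proof}

\begin{corollary}\label{Call}
Fix $b>1$, and consider the $2^{\binom n2}$ directed graphs on $\{1,\dots,n\}$ whose arcs all lead to larger numbers. All but a fraction $o(1)$ of them are weakly connected and have the following properties.
\begin{enumerate}
\item Both methods violate $LOP$ on the order of $n^{3/2}$ arcs. For $LLSM$, the number of violations is $(1+o(1))\,n^{3/2}/\sqrt{48\pi}$.
\item The rankings given by $LLSM$, by $EM$ with intensity $3$, and by $EM$ with intensity $4$ are pairwise different.
\end{enumerate}
\end{corollary}

\begin{proof}
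Apply Theorem~\ref{Tcount} with $p=q=1/2$, where $G$ is connected with probability tending to one. By \eqref{nu}, the values of $\nu^2$ for the three procedures in the second statement are $1/3$, $0.301\ldots$ and $0.288\ldots$ Hence their numbers of violations differ.
\end{proof}

\subsection{The probability of linear order preservation}

\begin{notation}
Let
\[
\kappa(b)=\tfrac12\,\Prob\bigl(b^{U_1}+b^{U_2}>2+b-1/b\bigr).
\]
Put $\chi=n^4q^3/36$ for $LLSM$, and $\chi=\kappa(b)n^3q^2$ for $EM$.
\end{notation}

Note that $\kappa(b)>0$, since $2b>2+b-1/b$ for every $b>1$.

\begin{theorem}\label{Tmain}
Fix $b>1$ and one of the two methods. For the random ordered matrix,
\[
\lim_{n\to\infty}\ \sup_{0\le q\le1}\ \bigl|\Prob(G\text{ is connected and }LOP\text{ holds})-e^{-\chi}\bigr|=0 .
\]
If $\chi\to\chi_0<\infty$, then $G$ is connected with probability tending to one, and $V$ converges in distribution to a Poisson variable with mean $\chi_0$.
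\end{theorem}

\begin{proof}
By passing to subsequences, it suffices to treat three cases:
\begin{itemize}
\item[(a)] $nq\to\infty$;
\item[(b)] $nq$ is bounded and $\chi\to\infty$;
\item[(c)] $\chi\to\chi_0<\infty$.
\end{itemize}
In case (a), $\chi\to\infty$. Along a further subsequence, either $\Prob(G\text{ is connected})\to0$ or Theorem~\ref{Tcount} applies. In both situations, the probability in question tends to zero.

In cases (b) and (c), $nq$ is bounded. The probability that some $|M_i|$ is at least $k$ is at most $n(nq)^k/k!$. Hence Lemma~\ref{Lloc} applies with probability tending to one. Let $t=3$ for $LLSM$ and $t=2$ for $EM$, so that $\chi$ is a constant multiple of $n(nq)^t$.

\medskip\noindent\emph{Critical configurations.}
A \emph{configuration} $(i,S)$ consists of an index $i<n$ and a set $S$ of $t$ pairs, each having exactly one element in $\{i,i+1\}$. Its \emph{score} is
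\[
\sum_{\{i,k\}\in S}f(r_{ik})-\sum_{\{i+1,k\}\in S}f(r_{i+1,k}).
\]
It is \emph{critical} if the score exceeds $\gamma+\varepsilon_n$, and \emph{present} if all pairs in $S$ are missing. Let $Y$ be the number of present critical configurations. Let $Y'\ge Y$ be the number of present configurations with score above $\gamma-\varepsilon_n$.

For each $i$, there are $(1+o(1))(2n)^t/t!$ configurations. By \eqref{circ}, the score of a uniformly chosen one converges in distribution to $\pm f(U_1)\pm\dots\pm f(U_t)$ with independent fair signs, uniformly in $i$. This limit has a continuous distribution.

For $LLSM$, the limit exceeds $\gamma$ with probability $\Prob(U_1+U_2+U_3>2)=1/48$. For $EM$, we have $f\le b-1$ and $-f\le1-1/b$, so the limit can exceed $\gamma$ only if both signs are positive. The probability is therefore $\kappa(b)/2$. Multiplying by $(1+o(1))\,n(2nq)^t/t!$, we get for both methods
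\begin{equation}\label{mean}
\E Y=(1+o(1))\chi,\qquad\E Y'=(1+o(1))\chi .
\end{equation}

Call two configurations neighbours if their sets share a pair. Let $b_1$ and $b_2$ be the quantities in (R3) for $Y$. A configuration has $O(n^{t-1})$ neighbours, so $b_1=O(\chi(nq)^t/n)$. It has $O(n^{t-m})$ neighbours sharing exactly $m$ pairs. Hence the neighbours with $m<t$ contribute $O(\chi nq)$ to $b_2$.

Now suppose that $(i,S)$ and $(i',S)$ are both critical, where $i<i'$. If $i'\ge i+2$, then all pairs in $S$ join $\{i,i+1\}$ to $\{i',i'+1\}$, which leaves $O(n^2)$ possibilities. If $i'=i+1$, then the pairs cannot all contain $i+1$, as the two scores would be opposite. So $\{i,i+2\}\in S$, which leaves $O(n^t)$ possibilities. The contribution of these cases is $O(n^tq^t)$. Altogether,
\begin{equation}\label{b12}
b_1+b_2=O\bigl(\chi(nq+1/n)\bigr).
\end{equation}

\medskip\noindent\emph{Case (b).}
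For a critical configuration $(i,S)$, consider the event that $S$ is exactly the set of missing pairs meeting $\{i,i+1\}$. Let $W$ be the number of these events that occur. Each makes $\{i,i+1\}$ a violation whenever Lemma~\ref{Lloc} applies. Since $nq$ is bounded, $\E W=(1-q)^{2n-3-t}\,\E Y$ has the order of $\chi$.

We estimate $\E W^2$ by considering two distinct critical configurations $(i,S)$ and $(i',S')$. Neighbours contribute at most $b_2=O(\chi)$. Those with $S\cap S'=\emptyset$ and $|i-i'|\le1$ contribute $O(n(nq)^{2t})=O(\chi^2/n)$. If $S\cap S'=\emptyset$ and $|i-i'|\ge2$, then the two events depend on only four common pairs. Either the events are incompatible, or both require these four pairs to be known. Thus their joint probability is at most $(1-q)^{-4}$ times the product of their probabilities.

It follows that $\E W^2\le(1+o(1))(\E W)^2+O(\chi)$. By Chebyshev's inequality, $\Prob(W=0)\to0$.

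\medskip\noindent\emph{Case (c).}
Now $nq=O(n^{-1/t})$. By (R3), \eqref{mean} and \eqref{b12}, $Y$ converges to a Poisson variable with mean $\chi_0$, and $\Prob(Y\ne Y')\to0$. It remains to prove that $Y\le V\le Y'$ with probability tending to one. The following statements hold with such a probability.
\begin{itemize}
\item[(i)] No pair $\{i,i+1\}$ is missing. The expected number of exceptions is at most $nq$.
\item[(ii)] If $i<j\le i+4$, then at most $t$ missing pairs meet $\{i,j\}$. In particular, $|M_i|\le t$ for all $i$. The expected number of exceptions is $O(n(nq)^{t+1})=o(1)$.
\item[(iii)] For $LLSM$, there is no $i$ such that exactly two missing pairs meet $\{i,i+1\}$ and $F_i-F_{i+1}>2-\varepsilon_n$. Indeed, both terms of $F_i-F_{i+1}$ would have to exceed $1-\varepsilon_n$. The expected number of exceptions is $O(n(nq\varepsilon_n)^2)=O(n^{-1/6})$.
\end{itemize}
By (i), (ii) and Lemma~\ref{Lloc}, each present critical configuration gives a violation $\{i,i+1\}$, and different ones have different indices $i$. So $Y\le V$.

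Conversely, let $i<j$ be a violation. Lemma~\ref{Lloc} gives
\[
F_i-F_j>(j-i)(\gamma-\varepsilon_n).
\]
We have $|f|\le c\gamma$, where $c=1/2$ for $LLSM$ and $c=b/(b+1)$ for $EM$. In both cases, $tc<2$. Let $n$ be large. The bounds $|M_i|,|M_j|\le t$ first imply $j-i\le4$. Then (ii) gives $F_i-F_j\le tc\gamma$, so $j=i+1$.

As $c<1$, at least two missing pairs meet $\{i,i+1\}$. By (ii) and (iii), there are exactly $t$ of them. They form a configuration counted by $Y'$. Hence $V\le Y'$.
\end{proof}

\begin{remark}
If the expected number of missing pairs is asymptotic to $cn^{2/3}$, then $LLSM$ satisfies $LOP$ with limiting probability $\exp(-2c^3/9)$. If it is asymptotic to $cn^{1/2}$, then $EM$ satisfies $LOP$ with limiting probability $\exp(-4\kappa(b)c^2)$. Strictly between these two orders of magnitude, $LLSM$ preserves the order and $EM$ does not, with probability tending to one. The two exponents come from the numbers three and two in Theorems~\ref{TLLSM} and~\ref{TEM}.
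\end{remark}

\section{Conclusion}\label{S6}

For a fixed intensity and a large number of alternatives, the violation of linear order preservation is the typical behaviour of both methods. Even if all answers agree with one linear order, a vanishing share of randomly missing comparisons is enough to cause it. The Eigenvector Method reaches this point earlier than the Logarithmic Least Squares Method.

Three questions are left open.
\begin{enumerate}
\item How does the threshold of $EM$ change if $b$ tends to one or to infinity with $n$?
\item What happens below the connectivity threshold, if the weights are computed on the giant component?
\item What is the limit distribution of the fluctuations of $V$ in Theorem~\ref{Tcount}?
\end{enumerate}

\end{document}
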